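# Sharp moment conditions on the return time for adaptive estimation of the stationary density of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation in $L^2$ of the bounded invariant density of a stationary Harris chain which satisfies a one-step minorization condition, with regeneration time $\tau$. In Lacour's oracle inequality for nested models, the penalty involves no moment of $\tau$ beyond the second, whereas the proof uses an exponential moment. We determine which moment is needed. An estimator requiring no knowledge of the chain satisfies the oracle inequality as soon as $\mathbb E_A(\tau^2\log\tau)<\infty$. Under any weaker condition $\mathbb E_A(\tau^2w(\tau))<\infty$, with $w$ nondecreasing and doubling, no estimator satisfies it for all chains, already for histogram models. If only a bound on $\mathbb E_A(\tau^2)$ is given, the minimax rate over bounded Besov balls is still $n^{-2\alpha/(2\alpha+1)}$. Adaptation is then free for $\alpha<1/2$, but for $\alpha\ge1/2$ the best adaptive rate is $(\log n/n)^{2\alpha/(2\alpha+1)}$. For the penalized projection estimator with dimensions up to $n^a$, $0<a\le 1$, the sharp condition is $\mathbb E_A(\tau^{2+2a})<\infty$.

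*Key words:* Adaptive estimation, Markov chain, Stationary density, Model selection, Regeneration, Median of means.

## 1. Introduction

For independent observations, adaptation to the unknown regularity of a density costs nothing in the $L^2$ rate (see Barron et al. [4]). This is in contrast with pointwise estimation, where Lepski [14] and Brown and Low [7] show that a logarithmic loss is unavoidable. For dependent observations, Viennet [22] proves that a projection estimator keeps its usual variance when the $\beta$-mixing coefficients are summable.

The adaptive results ask for much more. For $\beta_k=O(k^{-1-\theta})$, Comte and Merlevède [8] need $\theta>3$, and Lerasle [15,16] obtains oracle inequalities in probability for $\theta>2$. Asin and Johannes [2] give a fully data-driven procedure under fast mixing. A return time with tail $t^{-p}$ typically produces $\beta_k\asymp k^{1-p}$, so the conditions $\theta>3$ and $\theta>2$ correspond to more than five and four moments.

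Lacour [12] treats geometrically ergodic Markov chains by splitting. In the corrected version [13], the projection estimator selected with the penalty

$$\mathrm{pen}(m)=K\kappa r_0^2\frac{D_m}{n},\qquad \kappa=\mu(A)\,\mathbb E_A(\tau^2),\tag{1}$$

satisfies an oracle inequality with remainder $O(1/n)$. Here $\tau$ is the return time to the atom $A$. The exponential moment of $\tau$ is needed in the proof, through Adamczak's inequality [1], but it leaves no trace in (1). So we ask whether the second moment is enough, for this estimator or for any other.

The answer is no, and the missing factor is exactly $\log\tau$. For the chains and the nested models of Section 2, the condition $\mathbb E_A(\tau^2\log\tau)<\infty$ is sufficient (Theorem 1), and it cannot be weakened for histograms (Theorem 2). Between $\tau^2$ and $\tau^2\log\tau$ we compute the price of adaptation, which appears at the regularity $\alpha=1/2$ (Theorem 3). Logarithmic losses in $L^2$ are known for some inverse problems [20]. To our knowledge, none had been shown to result from a dependence too weak to change the minimax rate. Lastly, the penalized estimator itself needs three moments for the dimensions allowed in [12], and four for those allowed in [13] (Theorem 5).

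Our estimator is selected by robust tests, in the spirit of Birgé [5]. The tests use medians of block means, which Lerasle and Oliveira [17] apply to estimator selection and to mixing data (see also [18]). A candidate is replaced only after a significant improvement, as in Blum and Hardt [6]. The lower bounds apply the argument of [7] to chains with long holding times, close to those of Doukhan et al. [10].

Section 2 gives the assumptions. Section 3 deals with arbitrary estimators and Section 4 with the penalized one. All the proofs are in Section 5.

## 2. The framework

### 2.1. Assumptions on the Markov chain

We observe $X_1,\dots,X_n$ from a real-valued chain with kernel $P$. The following is assumed throughout.

- **H1.** The chain is positive Harris recurrent and stationary, with law $\mu$.
- **H2.** $\mu$ has a density, whose restriction $f$ to $[0,1]$ is bounded.
- **H3.** $P(x,\cdot)\ge h(x)\nu(\cdot)$ for a probability $\nu$ and a function $0\le h\le1$ with $\int h\,d\mu>0$.

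Let $(X_i,Y_i)$ be the split chain [19]. The variable $Y_i$ is Bernoulli with parameter $h(X_i)$, and if $Y_i=1$ (a *regeneration*), then $X_{i+1}$ is drawn from $\nu$ independently of the past. The $Y_i$ are not observed. We set $A=\{Y=1\}$ and $\tau=\inf\{i\ge1: Y_i=1\}$, and $\mathbb E_A$ is the expectation given $Y_0=1$. We have $\mu(A)=\int h\,d\mu=1/\mathbb E_A(\tau)$, so $\kappa\geq1$.

A *weight* is a nondecreasing function $w:[1,\infty)\to[1,\infty)$ with $\sup_t w(2t)/w(t)<\infty$.

### 2.2. Assumptions on the models

We denote by $\|\cdot\|$ and $d$ the norm and the distance of $L^2([0,1])$. Functions are extended by zero outside $[0,1]$. The models $S_m$ are linear subspaces of finite dimension $D_m\geq 1$, and we assume throughout:

- **M.** The sequence $(S_m)$ is nested, and $\|t\|_\infty\le r_0\sqrt{D_m}\|t\|$ for all $t\in S_m$, with $r_0\ge1$.

Examples are trigonometric polynomials, dyadic histograms ($D_m=2^m$, $m\ge0$) and dyadic piecewise polynomials. Let $f_m$ be the orthogonal projection of $f$ on $S_m$. The projection estimator $\hat f_m$ minimizes over $S_m$ the contrast

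$$\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nt(X_i).$$

For $k\ge0$, $V_k$ is the largest model of dimension at most $2^k$, or $\{0\}$ if there is none. Each $S_m$ is contained in some $V_k$ with $2^k<2D_m$.

## 3. Adaptive estimation

### 3.1. Definition of the estimator

The estimator has two parameters, $\lambda\ge1$ and $L\in(0,\infty]$. Let $n$ be large, $N=\lfloor n/3\rfloor$ and $J=\lceil\log_2n\rceil$.

*First step.* For $0\le k\le J$, let $g_k$ minimize $\gamma_N$ over $V_k^L=\{t\in V_k:\|t\|_\infty\le L\}$. This uses only $X_1,\dots,X_N$.

*Second step.* For $1\le k\le J$, let $v_k$ be the power of two in $[8k,16k)$. Starting at time $2N+1$, form $2v_k$ consecutive intervals of length $q_k=\lfloor N/(2v_k)\rfloor$, called alternately *gaps* and *blocks*, the first being a gap. Let $M_k(t)$ be the lower median of the $v_k$ averages of $t(X_i)$ over the blocks, and put

$$\rho_k(t)^2=\frac{2^k\|t\|^2+\lambda\|t\|_\infty^2}{n}.$$

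*Third step.* Set $j_0=0$. For $k=1,\dots,J$, write $j=j_{k-1}$, and set $j_k=k$ if

$$\|g_j\|^2-\|g_k\|^2+2M_k(g_k-g_j)>2\rho_k(g_k-g_j),\tag{2}$$

and $j_k=j$ otherwise. The estimator is $\tilde f=\min(\max(g_{j_J},0),\sqrt{\log n})$.

### 3.2. The oracle inequality

**Theorem 1.** *Take $\lambda=1$ and $L=\infty$. If $\mathbb E_A(\tau^2\log\tau)<\infty$, then for $n$ large enough*

$$\mathbb E\|\tilde f-f\|^2\le\inf_{D_m\le n}\Big\{3d^2(f,S_m)+K_1\kappa r_0^2\frac{D_m}n\Big\}+\frac Cn,$$

*where $K_1$ is a numerical constant and $C$ does not depend on $n$.*

Unlike the penalty (1), this estimator involves no characteristic of the chain. The next result shows that the moment condition is the weakest possible, even if all the constants may depend on the chain. We set

$$\mathcal O_n(f)=\inf_{D_m\le n}\{d^2(f,S_m)+D_m/n\}.$$

**Theorem 2.** *Let the models be the dyadic histograms, and let $w$ be a weight with $\liminf_{t\to\infty}w(t)/\log t=0$. For every sequence of estimators $(f_n^*)$, there is a reversible chain on $[0,1]$, having a transition density, such that $1/2\le f\le3/2$, $\mathbb E_A(\tau^2w(\tau))<\infty$ and*

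$$\limsup_{n\to\infty}\frac{\mathbb E\|f^*_n-f\|^2}{\mathcal O_n(f)}=\infty .$$

### 3.3. The price of adaptation

Fix $\gamma\in[0,1]$, $B>1$ and $R\ge2$. Let $|\cdot|_\alpha$ be the seminorm of the Besov space $B^\alpha_{2,\infty}([0,1])$ [9]. We denote by $\mathcal C_\alpha$ the class of chains such that

$$\mathbb E_A\big(\tau^2\log^\gamma(e\tau)\big)\le B,\qquad\|f\|_\infty\le R,\qquad|f|_\alpha\le R.$$

Let $\mathcal U$ be the subclass where $f=1$. It does not depend on $\alpha$.

When $\alpha$ is known, the minimax rate over $\mathcal C_\alpha$ is $n^{-2\alpha/(2\alpha+1)}$. The upper bound follows from (6) below. The lower bound is the classical one [21], since $\mathcal C_\alpha$ contains the independent sequences ($h=1$). When $\alpha$ is unknown, the rate becomes

$$\phi_n(\alpha)=\begin{cases}n^{-2\alpha/(2\alpha+1)}&\text{if }0<\alpha<1/2,\\[2pt] \big((\log n)^{1-\gamma}/n\big)^{2\alpha/(2\alpha+1)}&\text{if }\alpha\ge1/2.\end{cases}$$

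**Theorem 3.** *(i) Take the dyadic piecewise polynomials of degree $r$, $L=\log n$ and $\lambda=K_2B^2J^{1-\gamma}$, where $K_2$ is a suitable numerical constant. Then, for every $\alpha\in(0,r+1)$,*

$$\sup_{\mathcal C_\alpha}\mathbb E\|\tilde f-f\|^2=O(\phi_n(\alpha)).$$

*(ii) Let $\alpha\ge1/2$. Let $(f_n^*)$ be any sequence of estimators with $\sup_{\mathcal U}\mathbb E\|f^*_n-f\|^2=O(n^{-2\alpha/(2\alpha+1)-\varepsilon})$ for some $\varepsilon>0$. Then*

$$\liminf_{n\to\infty}\ \phi_n(\alpha)^{-1}\sup_{\mathcal C_\alpha}\mathbb E\|f^*_n-f\|^2>0 .$$

The hypothesis of (ii) holds for any estimator which is minimax, up to logarithms, over one class $\mathcal C_{\alpha'}$ with $\alpha'>\alpha$.

**Remark 4.** Each chain used to prove (ii) is reversible and uniformly ergodic, and has a bounded transition density. So the inequality of [13] applies to each of them. With $\gamma=0$, we see that its remainder cannot be controlled by $\mathbb E_A(\tau^2)$ and $\|f\|_\infty$ alone, whatever the estimator. The reason is that, on a model of dimension $D$, the total variance of order $D/n$ may be carried by a single direction, as in pointwise estimation.

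## 4. The penalized projection estimator

Let $a\in(0,1]$, and let $\hat m$ minimize $\gamma_n(\hat f_m)+\mathrm{pen}(m)$ over the models with $D_m\le n^a$, with the penalty (1). The choice of [12] is $a=1/2$, and Remark 2 of [13] extends it to $a=1$. This extension costs exactly one moment.

**Theorem 5.** *(i) If $\mathbb E_A(\tau^{2+2a})<\infty$ and $K$ exceeds a numerical constant, then*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\inf_{D_m\le n^a}\{3d^2(f,S_m)+4\,\mathrm{pen}(m)\}+O(n^{-1}).$$

*(ii) Let the models be the dyadic histograms, and let $w$ be a weight with $\liminf_{t\to\infty} w(t)/t^{2a}=0$. There is a chain with $f=1$ and $\mathbb E_A(\tau^2w(\tau))<\infty$ such that, for every $K>0$,*

$$\limsup_{n\to\infty}\ n\,\mathbb E\|\hat f_{\hat m}-f\|^2=\infty.$$

## 5. Proofs

The letters $c,C$ denote positive constants which may change from line to line.

### 5.1. Two lemmas on regeneration

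We extend the stationary split chain to $i\in\mathbb Z$, with natural filtration $(\mathcal F_i)$. A *tour* is an interval $(i,i']$ between two successive regenerations. Let $\Lambda_i$ be the length of the tour containing $i$. Decomposing according to the last regeneration before time 1 gives, for $F\ge0$,

$$\mathbb EF(\Lambda_1,X_1)=\mu(A)\,\mathbb E_A\sum_{i=1}^\tau F(\tau,X_i).\tag{3}$$

In particular $\mathbb E\Lambda_1=\kappa$. For bounded $t$, we put

$$\bar t=t-\mu(t),\qquad Q(t)=\mathbb E\big(\Lambda_1\bar t^2(X_1)\big),\qquad\psi(s)=\mathbb E_A(\tau^2\mathbf 1_{\tau>s}).$$

We have $Q(t)\le4\kappa\|t\|_\infty^2$. Separating $\{\Lambda_1\le s\}$ and $\{\Lambda_1>s\}$, we also have

$$Q(t)\le s\|f\|_\infty\|t\|^2+4\psi(s)\|t\|_\infty^2\qquad(s>0).\tag{4}$$

The first lemma is a regenerative counterpart of Viennet's inequality [22]. It uses the convexity argument of Lemma 10 in [13].

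**Lemma 6.** *If $\kappa<\infty$, then for all $q\ge1$,*

$$\mathbb E\Big(\sum_{i=1}^q\bar t(X_i)\Big)^2\le12\,q\,Q(t).\tag{5}$$

*Consequently, the projection estimator based on $q$ observations satisfies*

$$\mathbb E\|\hat f_m-f_m\|^2\le48\kappa r_0^2D_m/q.\tag{6}$$

**Proof of Lemma 6.** Let $\tau(1)<\tau(2)<\cdots$ be the positive regeneration times, and $U_j=\sum_{\tau(j)<i\le\tau(j+1)}\bar t(X_i)$. The $U_j$ are identically distributed, and $U_j$ is independent of $\mathcal F_{\tau(j)}$. By (3) they are centered, and the Cauchy–Schwarz inequality gives $\mu(A)\mathbb EU_1^2\le Q(t)$.

Hence the partial sums of $U_j\mathbf 1_{\tau(j)\le q}$ form a martingale with total variance $q\mu(A)\mathbb EU_1^2\le qQ(t)$. The sum in (5) is a value of this martingale plus at most two end pieces. By Doob's inequality, the martingale part has $L^2$ norm at most $2\sqrt{qQ(t)}$.

The end pieces are disjoint and each lies within one tour. So the square of their sum is at most $2\sum_{i=1}^q\Lambda_i\bar t^2(X_i)$, whose mean is $2qQ(t)$. As $(2+\sqrt2)^2\le12$, we get (5).

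For an orthonormal basis $(\varphi_j)$ of $S_m$, Assumption M gives $\sum_j\varphi_j^2\le r_0^2D_m$, hence $\sum_j\bar\varphi_j^2\le4r_0^2D_m$. Summing (5) over the basis yields (6). $\square$

**Lemma 7.** *Let $E$ be the event that there is a regeneration in $(s,s+q]$. Then $\mathbb P(E^c)\le\psi(q)/q$. Moreover, for any nonnegative function $F$ of $(X_i,Y_i)_{i>s+q}$,*

$$\mathbb E(\mathbf 1_EF\mid\mathcal F_s)\le\mathbb E_A(\tau)\,\mathbb EF.$$

**Proof of Lemma 7.** By (3), $\mathbb P(E^c)\le\mathbb P(\Lambda_1>q)\le\psi(q)/q$. On the event that $i\le s+q$ is the first regeneration after $s$, we have $\mathbb E(F|\mathcal F_i)=\mathbb E(F|Y_i=1)\le\mathbb EF/\mu(A)$. It remains to sum over $i$. $\square$

### 5.2. Proofs of Theorem 1 and Theorem 3(i)

Both results follow from one bound. We set $c_0=4\cdot10^5$ and

$$p_k=\min\big(r_0^2\lambda2^k/n,\ L\sqrt{\lambda/n}\big).$$

**Proposition 8.** *Assume that $\mathbb E_A(\tau^2)\le B$, $\|f\|_\infty\le R$ and*

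$$c_0Bk\,\max\big(2^{-k/2}R,\ \psi(2^{k/2})/\lambda\big)\le1\qquad\text{for }k_0\le k\le J.\tag{7}$$

*Then, for $n\ge n_0$,*

$$\mathbb E\|\tilde f-f\|^2\le\min_{0\le k\le J}\Big\{3d^2(f,V_k^L)+K'\Big(\kappa r_0^2\frac{2^k}n+p_k\Big)\Big\}+\frac{C\lambda}n,$$

*where $K'$ is numerical and $C,n_0$ depend only on $B,R,r_0,k_0$.*

**Proof of Proposition 8.** We take $n$ so large that $J\ge k_0$, $\log n\ge R^2$ and $q_k\ge n/(8v_k)\ge2^{J/2}$ for all $k$. Note that $\mathbb E_A(\tau)\le B$, and that (7) implies $\psi(2^{J/2})\le\lambda/J$.

For $t\in V_k$, define

$$\xi_k(t)=\frac{[\,|M_k(t)-\mu(t)|-\rho_k(t)\,]_+}{\|t\|},\qquad\xi_k(0)=0.$$

Put $\xi_k=\max_{j<k}\xi_k(g_k-g_j)$ and $e_k=\|g_k-f\|$.

• *Study of the selection rule.* Let $j=j_{k-1}$ and $u=g_k-g_j$, so that $\|u\|\le e_j+e_k$. The left side of (2) differs from $e_j^2-e_k^2$ by at most $2\rho_k(u)+2\xi_k\|u\|$.

If (2) holds, then $e_k^2-e_j^2\le2\xi_k(e_j+e_k)$. So in all cases

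$$e_{j_k}\le e_{j_{k-1}}+2\xi_k.\tag{8}$$

If (2) fails, then $e_j^2-e_k^2\le4\rho_k(u)+2\xi_k\|u\|$, where

$$\rho_k(u)\le\sqrt{2^k/n}\,\|u\|+\sqrt{\lambda/n}\,\min(r_02^{k/2}\|u\|,2L).$$

For nonnegative numbers, $x^2-y^2\le b(x+y)+b'$ implies $x\le y+b+\sqrt{b'}$. Using this with each term of the minimum, we get

$$e_{j_k}\le e_k+4\sqrt{2^k/n}+4\sqrt{p_k}+2\xi_k.$$

This is trivially true when $j_k=k$. Applying (8) at the later steps, we obtain for every $0\le k\le J$

$$e_{j_J}\le e_k+4\sqrt{2^k/n}+4\sqrt{p_k}+2\sum_{i=1}^J\xi_i.\tag{9}$$

• *Study of the gaps.* Let $G$ be the event that, for each $k$, at most $v_k/4$ gaps contain no regeneration. The condition for $k$ depends only on $v_k$, which is a power of two smaller than $16J$. We sum over these distinct values $v$. By Markov's inequality and Lemma 7,

$$\mathbb P(G^c)\le\sum_v\frac{32v}n\,\psi(2^{J/2})\le\frac{C\lambda}n.\tag{10}$$

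• *Study of the medians.* Fix a deterministic $t\in V_k$. Write $v=v_k$ and $\sigma^2=12BQ(t)/q_k$, so that $\sigma^2\le1536\,BkQ(t)/n$. For $y>0$, call a block *bad* if the preceding gap contains a regeneration and its average differs from $\mu(t)$ by more than $y\sigma$.

By Lemmas 6 and 7, a block is bad with probability at most $y^{-2}$, conditionally on everything before its gap. On $G$, the inequality $|M_k(t)-\mu(t)|>y\sigma$ forces at least $v/4$ bad blocks. A union bound over the sets of $v/4$ blocks gives

$$\mathbb P\big(G,\ |M_k(t)-\mu(t)|>y\sigma\big)\le2^vy^{-v/2}=(4/y)^{v/2}.$$

Since $v\ge8k$, it follows that

$$\mathbb E\big(\mathbf 1_G[\,|M_k(t)-\mu(t)|-8\sigma]_+^2\big)\le\sigma^2\int_8^\infty2y(4/y)^{v/2}dy\le64\,\sigma^2\,2^{-4k}.$$

For $k\ge k_0$, inequality (4) with $s=2^{k/2}$ and condition (7) give $8\sigma\le\rho_k(t)$. For all $k$ we have $\sigma^2\le Ck2^k\|t\|^2/n$, which also controls the term $8\sigma$ when $k<k_0$. Thus

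$$\mathbb E\big(\mathbf 1_G\,\xi_k(t)^2\big)\le C4^{-k}/n\qquad(1\le k\le J).\tag{11}$$

• *Conclusion.* Let $\hat g_k$ be the projection estimator on $V_k$ based on $X_1,\dots,X_N$. Then $g_k$ is the projection of $\hat g_k$ on the closed convex set $V_k^L$. The functions $f$ and $\mathbb E\hat g_k$ have the same projection on this set. As the projection is a contraction fixing $0$,

$$e_k\le d(f,V_k^L)+\|\hat g_k-\mathbb E\hat g_k\|,\qquad\max_ke_k\le\|f\|+\|\hat g_J\|.\tag{12}$$

In particular $\mathbb E\max_ke_k^2\le C$ by (6). Moreover $\|\tilde f-f\|\le\min(e_{j_J},\sqrt{\log n})$.

Let $E$ be the event that there is a regeneration in $(N,2N]$. The contribution of $E^c$ to the risk is at most $\psi(N)\log n/N\le C\lambda/n$.

On $E$ we apply Lemma 7 conditionally on $\mathcal F_N$, the $g_k$ being then fixed. By (10), the contribution of $E\cap G^c$ is at most $B\,\mathbb P(G^c)\,\mathbb E\max_ke_k^2\le C\lambda/n$. By (11), $\mathbb E(\mathbf 1_{E\cap G}\xi_k^2)\le Ck4^{-k}/n$, and Minkowski's inequality gives

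$$\mathbb E\Big(\mathbf 1_{E\cap G}\big(\textstyle\sum_k\xi_k\big)^2\Big)\le C/n.$$

The result follows from (9), (12) and (6). $\square$

**Proof of Theorem 1.** We have $\psi(s)\log s\le\mathbb E_A(\tau^2\log\tau\,\mathbf 1_{\tau>s})\to0$. So (7) holds with $\lambda=1$ and some $k_0$ independent of $n$. Given $m$ with $D_m\le n$, we apply Proposition 8 with $k=\lceil\log_2D_m\rceil$. $\square$

**Proof of Theorem 3(i).** On $\mathcal C_\alpha$ we have $\psi(2^{k/2})\le3Bk^{-\gamma}$. So (7) holds with $K_2=3c_0$ and $k_0=k_0(B,R)$.

For piecewise polynomials, $\|f_m\|_\infty\le(r+1)R\le L$ when $n$ is large, and $d(f,S_m)\le CRD_m^{-\alpha}$ when $\alpha<r+1$ (see [4,9]). Hence $d(f,V_k^L)\le C2^{-k\alpha}$.

If $\alpha\ge1/2$, we take $2^k\asymp(n/\lambda)^{1/(2\alpha+1)}$ and use $p_k\le r_0^2\lambda2^k/n$. If $\alpha<1/2$, we take $2^k\asymp n^{1/(2\alpha+1)}$ and use $p_k\le L\sqrt{\lambda/n}=o(\phi_n(\alpha))$. $\square$

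### 5.3. A family of chains

Let $f$ be a positive density on $[0,1]$, with law $\mu$. Partition $[0,1]$ into finitely or countably many *cells* of positive measure, and let $\Gamma(x)$ be the cell of $x$. Let $T(\cdot)\ge1$ be constant on each cell, with $T=f=1$ on $[1/2,1]$. We set $h=1/T$, $z=\int hf\in[1/2,1]$ and

$$\nu(dy)=z^{-1}h(y)f(y)\,dy,\qquad P(x,\cdot)=h(x)\nu+(1-h(x))\,\mu(\cdot\mid\Gamma(x)).\tag{13}$$

This kernel has a density, and $\mu(dx)P(x,dy)$ is symmetric. A tour stays in one cell, for a geometric time whose mean is the value of $T$ on this cell. So the chain is positive Harris recurrent.

If $\zeta$ is geometric with mean $T$, then $\mathbb P(\zeta>xT)\le e^{1-x}$. Hence $\mathbb E(\zeta^2w(\zeta))\le CT^2w(T)$ for any weight $w$, and

$$\mathbb E_A(\tau^2w(\tau))\le w(1)+C_w\int_{\{T>1\}}T\,w(T)\,f .\tag{14}$$

**Lemma 9.** *Consider two chains (13) with the same cells and the same function $T(\cdot)$, and with densities $f_0$ and $f_1=f_0+u$. Assume that $u$ vanishes outside a union of cells $I$, on which $f_0=1$ and $T(\cdot)$ equals a constant $T$. Assume also that $|u|\le1/2$ and that $u$ oscillates by at most $1/(2\sqrt n)$ on each cell. Let $\delta=\|u\|$. Then the risks $\mathcal R_i=\mathbb E_i\|f_n^*-f_i\|^2$ of any estimator satisfy*

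$$\delta\le\sqrt{\mathcal R_1}+2e^{n\delta^2/T}\sqrt{\mathcal R_0}.$$

**Proof of Lemma 9.** Since $\int u=0$, the two chains have the same $z$. We generate each transition by three conditionally independent draws: $Y_i$, a point with law $\nu$, and a point with law $\mu(\cdot|\Gamma(X_i))$. The value of $Y_i$ decides which point is $X_{i+1}$.

The conditional $\chi^2$ divergences of these draws, from the chain $f_0$, are at most $0$, $\delta^2/(zT)$ and $1/n$. For the last one, note that on a cell $\Gamma\subset I$ the density ratio is $(1+u)/(1+u_\Gamma)$, where $u_\Gamma$ is the mean of $u$ on $\Gamma$. This ratio is within $1/\sqrt n$ of 1. The divergence for $X_1$ is $\delta^2\le1/4$.

The likelihood ratio $\mathcal L$ of all the draws therefore satisfies

$$\mathbb E_0\mathcal L^2\le\tfrac54(1+2\delta^2/T)^n(1+1/n)^n\le4e^{2n\delta^2/T}.$$

As in [7], we write $\delta\le\mathbb E_1\|f_n^*-f_1\|+\mathbb E_0(\mathcal L\|f_n^*-f_0\|)$ and apply the Cauchy–Schwarz inequality. $\square$

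### 5.4. Proof of Theorem 3(ii)

Let $b$ be smooth, with compact support in $(0,1)$, $\int b=0$ and $\|b\|=1$. We set

$$D=\Big(\frac n{(\log n)^{1-\gamma}}\Big)^{\frac1{2\alpha+1}},\qquad T=\frac{c_1D}{(\log n)^\gamma},\qquad u(x)=c_2D^{1/2-\alpha}b(Dx).$$

The interval $I=[0,1/D)$ is cut into $n$ equal cells, on which $T(\cdot)=T$. Its complement is one cell, on which $T(\cdot)=1$. We take $f_0=1$ and $f_1=1+u$, and check the assumptions for $n$ large.

- By (14), both chains satisfy $\mathbb E_A(\tau^2\log^\gamma(e\tau))\le1+CT\log^\gamma(eT)/D\le1+Cc_1$. We fix $c_1$ such that this is at most $B$.
- By scaling, $|f_1|_\alpha\le Cc_2$. Since $\alpha\ge1/2$, we have $|u|\le c_2\|b\|_\infty$. So for $c_2$ small, $|u|\le1/2$ and the two chains belong to $\mathcal U$ and $\mathcal C_\alpha$ respectively.
- The oscillation of $u$ on a cell is at most $c_2\|b'\|_\infty/n$.

Here $\delta^2=c_2^2D^{-2\alpha}=c_2^2\phi_n(\alpha)$ and $n\delta^2/T=(c_2^2/c_1)\log n$. We decrease $c_2$ so that $c_2^2/c_1\le\varepsilon/4$. Then Lemma 9 gives, for $n$ large,

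$$\sqrt{\mathcal R_1}\ge\delta-O\big(n^{-\alpha/(2\alpha+1)-\varepsilon/4}\big)\ge\delta/2.\qquad\square$$

### 5.5. Proof of Theorem 2

We now need one chain for infinitely many $n$. We choose inductively numbers $T_l\ge2$ and powers of two $H_l$ such that

$$w(T_l)\le4^{-l}\log T_l,\qquad2^l\le\frac{H_l}{T_lw(T_l)}<2^{l+1},\qquad T_{l+1}\ge2H_l^3.$$

Let $n_l=H_l^3$ and $\delta_l^2=T_l\log T_l/(8n_l)$. The intervals $I_l=[1/H_l,2/H_l)$ are disjoint and contained in $[0,1/2)$. Let $u_l$ be the Haar function on $I_l$, normalized by $\|u_l\|=\delta_l$. Then $\|u_l\|_\infty^2=H_l\delta_l^2\le1/8$.

The cells are the halves of the $I_l$, with $T(\cdot)=T_l$, and the rest of $[0,1]$, with $T(\cdot)=1$. For $\omega\in\{0,1\}^{\mathbb N}$, we consider the chain (13) with density $f_\omega=1+\sum_l\omega_lu_l$. Since $\sum_lT_lw(T_l)/H_l\le1$, inequality (14) gives $\mathbb E_A(\tau^2w(\tau))<\infty$.

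We have $\sum_{i>l}\delta_i^2\le2/H_{l+1}\le1/n_l$. Using the histogram with $2H_l$ or $2H_{l-1}$ bins, we get for $l\geq2$

$$n_l\,\mathcal O_{n_l}(f_\omega)\le\begin{cases}3H_l&\text{if }\omega_l=1,\\3H_{l-1}&\text{if }\omega_l=0.\end{cases}$$

For an integer $M$, let $\Omega_M$ be the measurable set of those $\omega$ such that $\mathbb E_\omega\|f_n^*-f_\omega\|^2\le M\mathcal O_n(f_\omega)$ for all $n\ge M$. Suppose that two points of $\Omega_M$ differ only at coordinate $l$, with $n_l\ge M$. Lemma 9 with $n=n_l$ gives

$$\sqrt{T_l\log T_l/8}\le\sqrt{3MH_l}+2T_l^{1/8}\sqrt{3MH_{l-1}}.$$

But $H_l\le2^{1-l}T_l\log T_l$ and $H_{l-1}\le T_l^{1/3}$. So this is impossible when $l$ is large.

For such an $l$, the set $\Omega_M$ is disjoint from its image under the flip of coordinate $l$. Its measure under fair coin tossing is therefore at most $1/2$. The sets $\Omega_M$ increase with $M$, so their union has measure at most $1/2$ too. Any $\omega$ outside this union gives the required chain. $\square$

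### 5.6. Proof of Theorem 5(i)

Let $\chi_m=\|\hat f_m-f_m\|$ and $W=\max_{D_m\le n^a}[\chi_m^2-\mathrm{pen}(m)/4]_+$. Write $m\vee\hat m$ for the larger of the two models. The definition of $\hat m$ gives

$$\|\hat f_{\hat m}-f\|^2\le\|f_m-f\|^2+\tfrac14\|\hat f_{\hat m}-f_m\|^2+4\chi^2_{m\vee\hat m}+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

Hence $\|\hat f_{\hat m}-f\|^2\le3d^2(f,S_m)+4\,\mathrm{pen}(m)+8W$, and we have to prove that $\mathbb EW=O(1/n)$.

Moment conditions replace exponential ones here as in Baraud [3] for regression. We use the Fuk–Nagaev inequality of Einmahl and Li [11, Theorem 3.1]. If $U_1,\dots,U_{n'}$ are independent centered random vectors and $p>2$, then for all $x>0$,

$$\mathbb P\Big(\max_{i\le n'}\Big|\sum_{j\le i}U_j\Big|\ge2\,\mathbb E\Big|\sum_{j\le n'}U_j\Big|+x\Big)\le e^{-x^2/(3\Sigma)}+C_p\,x^{-p}\sum_j\mathbb E|U_j|^p.\tag{15}$$

Here $|\cdot|$ is the Euclidean norm, $\Sigma=\sup_{|e|=1}\sum_j\mathbb E\langle e,U_j\rangle^2$, and $C_p$ depends only on $p$.

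Let $p=2+2a$ and $n'=\lceil2\mu(A)n\rceil$, so that $n'\le3\mu(A)n$ for $n$ large. By Chernoff's bound for the lower tail of a sum of tour lengths, there are more than $n'$ regenerations in $[1,n]$ with probability at most $e^{-cn}$. Since $W\le4r_0^2n$, we can discard this event.

Fix $D=2^k\le2n^a$. Let $U_j$ be the vector of the sums, over the tour $(\tau(j),\tau(j+1)]$, of the centered functions of an orthonormal basis of $V_k$. Let $Z_k$ be the maximum in (15). For $S_m\subset V_k$,

$$n\chi_m\le Z_k+2r_0\sqrt{2n^a}\,(\Lambda_1\wedge n+\Lambda_n\wedge n).\tag{16}$$

- *The end pieces.* By (3), $\mathbb E\Lambda_1^{1+a}<\infty$, so $\mathbb E(\Lambda_1\wedge n)^2\le Cn^{1-a}$. The last term of (16) does not depend on $k$ and has second moment $O(n)$.
- *The mean.* The norm $|U_j|$ is at most $2r_0\sqrt D$ times the length of the tour. Hence $\mathbb E|\sum_{j\le n'}U_j|\le b_k$, with $b_k^2=12\kappa r_0^2Dn$. Also $\sum_j\mathbb E|U_j|^p\le CnD^{1+a}$.
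- *The variance.* We have $\psi(s)\le Cs^{-2a}$. By (4) with $s=\sqrt D$, we get $\Sigma\le3n\sup_{t\in V_k,\|t\|=1}Q(t)\le CnD^{1-a/2}$.

Integrating (15), we obtain

$$\mathbb E[Z_k^2-9b_k^2]_+\le\int_{b_k}^\infty6x\big(e^{-x^2/(3\Sigma)}+CnD^{1+a}x^{-p}\big)dx\le CnD\big(e^{-cD^{a/2}}+n^{-a}\big).$$

The sum of these bounds over $D=2^k\le2n^a$ is $O(n)$. If $2^k<2D_m$ and $K\ge1728$, then $18b_k^2/n^2\le\mathrm{pen}(m)/4$. So (16) gives $\mathbb EW=O(1/n)$. $\square$

### 5.7. Proof of Theorem 5(ii)

We choose $T_l$ with $w(T_l)\le4^{-l}T_l^{2a}$. This forces $T_l\ge T_l^a\ge2^l$. Let $\epsilon_l$ be the largest power of two not exceeding $2^lT_l^{-1-2a}$. If $T_l$ grows fast enough, the intervals $I_l=[\epsilon_l,2\epsilon_l)$ are disjoint and contained in $[0,1/2)$.

We use the chain (13) with $f=1$. The cells are the $I_l$, with $T(\cdot)=T_l$, and the rest of $[0,1]$, with $T(\cdot)=1$. By (14), $\mathbb E_A(\tau^2w(\tau))<\infty$.

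We drop the index $l$ and take $n=\lfloor T^2/l\rfloor$. Let $D>n^a/2$ be the largest admissible dimension, and $m^*$ the corresponding model. As $\epsilon\le n^{-a}$, the interval $I$ lies in one bin $\Delta$ of this model. Put $\Sigma_i=\sum_{j=1}^i(\mathbf 1_\Delta(X_j)-1/D)$.

For $1\le i\le n/2$, let $E_i$ be the intersection of the three following events. The limits are taken as $l\to\infty$ and are uniform in $i$.

- $Y_i=1$, $|\Sigma_i|\le T/8$, and $X_1,\dots,X_i\notin I$. By (5), $\mathbb P(|\Sigma_i|>T/8)\le Cn/T^2\to0$. The probability of visiting $I$ in $[1,n]$ is at most $\epsilon+n\nu(I)\le3T\epsilon\to0$. So this event has probability at least $1/2-o(1)$.
- The next tour lies in $I$ and has length in $[T,2T]$. The conditional probability is at least $c\,\nu(I)\ge c\epsilon/T$.
- The increment of $\Sigma$ from the end of this tour to time $n$ is at most $T/8$ in absolute value. The conditional probability tends to 1, by (5) and the inequality $\mathbb P_A\le2\,\mathbb P$.

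The $E_i$ are disjoint, since $i+1$ is the first visit to $I$. Each implies $\Sigma_n\ge T(1-1/D)-T/4\ge T/2$. So $\mathbb P(\Sigma_n\ge T/2)\ge cn\epsilon/T$.

On this event, $\|\hat f_{m^*}-1\|^2\ge DT^2/(4n^2)$. This exceeds $2\,\mathrm{pen}(m^*)$ for $l$ large, since $T^2/n\to\infty$. As $\gamma_n(\hat f_m)=-1-\|\hat f_m-1\|^2$, the definition of $\hat m$ gives

$$\|\hat f_{\hat m}-1\|^2\ge\|\hat f_{m^*}-1\|^2-\mathrm{pen}(m^*)\ge\frac{DT^2}{8n^2}.$$

Finally $n\,\mathbb E\|\hat f_{\hat m}-1\|^2\ge c\,\epsilon DT\ge c\,2^l/l\to\infty$. $\square$
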